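# Optimal Scaling without a Prescribed Force: One, Two and Three Leapfrog Steps on Weierstrass Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metropolized leapfrog proposal is exact for every measurable force field. This freedom has been used to build samplers that remain stable while a Weierstrass potential is refined, and we determine how much efficiency it can supply. The target is the $d$-fold product of a Gaussian perturbed by a cosine Weierstrass series of Hölder exponent $\alpha\in(0,1)$, resolved to accuracy $1/d$ or finer. Momenta are Gaussian, and efficiency is the smallest mean-square jump of a bounded one-coordinate observable with variance bounded below. Optimized over all step sizes and all measurable coordinatewise fields, the efficiency is $d^{-1/\alpha+o(1)}$ for one leapfrog step, $d^{-1+o(1)}$ for two, and of order one for three. The two-step obstruction comes from a rigidity estimate for nearly symmetric conditional distributions. Fixed Jackson and additive quotients cannot improve the one-step exponent on short trajectories, whatever the number of steps. For continuous potentials on a cube, three steps of any prescribed size approach the best spectral gap among all reversible volume-preserving proposals. The three-step fields are tabulated from the target and depend on the dimension, but not on the resolution.

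## 1. Introduction

The force in Hamiltonian Monte Carlo (HMC) need not be the gradient of the potential. The Metropolis test corrects any reversible volume-preserving proposal, so approximate forces can be used without bias [9]. Deng and Yang [5] exploit this for nested Weierstrass targets, whose potentials converge under refinement while their gradients diverge. They prove exactness for arbitrary measurable fields, replace the derivative by a Jackson or additive quotient, and obtain local convergence of the kernels for a fixed number of steps. Their results give no convergence rate and do not say how well a different field could perform.

The usual way to compare samplers is to let the dimension of a product target grow. For smooth targets, the per-coordinate efficiency is of order $d^{-1}$ for random-walk Metropolis [12] and $d^{-1/3}$ for Langevin proposals [13], while HMC uses $d^{1/4}$ steps per trajectory [3]; see [6] for a recent treatment. Vogrinc and Kendall [17] showed that fractional Brownian roughness of exponent $\alpha$ changes the random-walk scaling to $d^{-1/\alpha}$. Plecháč and Simpson [11] proved that proposals which ignore bounded roughness are robust in fixed dimension, with constants that deteriorate exponentially in $d$. Each of these results concerns a prescribed force. Here the force is optimized, with no bound on its size or regularity.

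Two other lines of work are relevant. Long compositions of Hénon maps approximate symplectic maps [16], involutive networks are universal proposals [14], and Koehler, Mehta and Risteski [7] obtained Wasserstein universality with three affine couplings by a lattice encoding. Our three-step construction adapts that encoding idea and the cube permutations of Lax [8]. It has to use one field at every step, preserve volume, and control a spectral gap. In estimation theory, Barnes, Dytso, Liu and Poor [2, Theorem 3] showed that exactly symmetric posteriors in the channel $Y=X+Z$, with $Z$ Gaussian, force $X$ to be Gaussian. Our two-step bound needs a quantitative obstruction for $Y=g(X)+Z$, with $g$ an arbitrary measurable function.

The paper makes three contributions.

First, for Gaussian–Weierstrass products resolved to accuracy $1/d$, with Gaussian momenta and coordinatewise fields, it determines the optimal efficiency for one-coordinate observables:

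| Leapfrog steps | Optimal efficiency | Attained by |
|---|---|---|
| 1 | $d^{-1/\alpha+o(1)}$ | an autoregressive random walk |
| 2 | $d^{-1+o(1)}$ | refreshing about one coordinate per iteration |
| 3 | order one | exchanging cells within energy shells |

Second, it shows that the finite-scale fields of [5] cannot beat the exponent in the first row when the trajectory length is below a fixed constant.

Third, for continuous potentials on a cube, it shows that the best three-step spectral gap equals the best gap among all symmetric phase-space proposals. For products on a cube this gap is bounded below independently of the dimension.

Section 2 states the scaling theorem and reduces it to one coordinate. Section 3 proves the obstructions. Section 4 constructs the fields and proves the spectral-gap results. Section 5 concludes, and the appendix contains an estimate for polynomial phases.

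## 2. Rough product targets and optimal proposal fields

This section fixes the targets and the measure of efficiency. It then reduces the problem to a one-dimensional trade-off between movement and energy error.

### 2.1. Nested Weierstrass targets and the position recursion

Fix $0<a<1<ab$ and $\kappa\ne0$. Put $\alpha=-\log a/\log b\in(0,1)$ and $\xi_n=2\pi b^n$. For $x\in\mathbb R$ and $N\in\mathbb N\cup\{\infty\}$, define
$$
W_N(x)=\sum_{n=0}^Na^n\cos(\xi_nx),\qquad U_N(x)=\frac{x^2}{2}+\kappa W_N(x),\qquad \pi_N\propto e^{-U_N}.
$$
We omit the index when $N=\infty$. Splitting the series where $b^n|t|\approx1$ gives $|W(x+t)-W(x)|\le C|t|^\alpha$. Positive constants $c,C$ may depend on $a,b,\kappa$ and on an exponent loss $\delta$. Unless stated otherwise, they do not depend on the field, the step size, $d$ or $N$.

Let $G:\mathbb R^d\to\mathbb R^d$ be Borel. Write $\Psi(x,p)=(x',p')$ for $L$ kick–drift–kick steps of size $h$ with field $G$, followed by momentum reversal. With $F(x)=2x-h^2G(x)$ and $x_0=x$, this map is
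$$
x_1=\tfrac12F(x_0)+hp,\qquad x_{j+1}=F(x_j)-x_{j-1},\qquad x'=x_L,\qquad hp'=x_{L-1}-\tfrac12F(x_L).\tag{2.1}
$$
It is a volume-preserving involution [5, Section 3.1]. Choosing $G$ is equivalent to choosing $F$.

Let $H$ be the potential plus $|p|^2/2$, and let $w\propto e^{-H}$ be the normalized phase-space density. The sampler draws $p\sim N(0,I)$ and accepts $x'$ with probability $1\wedge(w\circ\Psi/w)$. Its *accepted flow* $\nu$ is the image of $\min(w,w\circ\Psi)\,dz$ under $z=(x,p)\mapsto(x,x')$. This measure is symmetric. The Dirichlet form and spectral gap are
$$
\mathcal E(\varphi)=\frac12\int[\varphi(x')-\varphi(x)]^2\,d\nu,\qquad \operatorname{gap}=\inf_{\varphi}\frac{\mathcal E(\varphi)}{\operatorname{Var}\varphi}.
$$

### 2.2. The scaling theorem

A field is *coordinatewise* if $G(x)=(G_1(x_1),\dots,G_d(x_d))$. On product targets, the exact gradient and all the quotient fields of [5] have this form. Define
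$$
\mathcal T=\{\varphi:\mathbb R\to[-1,1]\text{ Borel}:\operatorname{Var}_\pi\varphi\ge\tfrac14\},\qquad
\operatorname{eff}=\min_{i\le d}\ \inf_{\varphi\in\mathcal T}\mathcal E\big(x\mapsto\varphi(x_i)\big).
$$
This is a worst-case version of the expected squared jump distance. It gives no credit for a repeated deterministic move such as $x\mapsto-x$.

One has $\operatorname{gap}\le C\operatorname{eff}$. Also, a stationary reversible chain satisfies $\mathbb E[\varphi(X_k)-\varphi(X_0)]^2\le2k\,\mathcal E(\varphi)$. Some bounded observable therefore needs at least $c/\operatorname{eff}$ iterations to decorrelate, even in equilibrium.

Let $\Lambda_L(d,N)$ be the supremum of $\operatorname{eff}$ for the target $\pi_N^{\otimes d}$, taken over all $h>0$ and all coordinatewise Borel fields.

**Theorem 2.1 (Optimal scaling over coordinatewise fields).** *For every $\delta>0$, every $d\ge2$ and every $N$ with $da^N\le1$,*
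$$
c\,d^{-1/\alpha}\le\Lambda_1(d,N)\le C\,d^{-1/\alpha+\delta},\qquad
c\,d^{-1}\le\Lambda_2(d,N)\le C\,d^{-1+\delta},\qquad
c\le\Lambda_3(d,N)\le2.
$$
*The lower bounds are attained by fields that depend on $d$ but not on $N$. For $L=2$ and $L=3$, they are attained at any prescribed step size.*

The proof is completed in Section 4.3. It suffices to treat $N=\infty$, by the following comparison, which is also used in [11]. Changing the potential by at most $\eta$ in the uniform norm changes $w$ by a factor in $[e^{-2\eta},e^{2\eta}]$. For a fixed proposal, therefore,
$$
\operatorname{eff}\text{ and }\operatorname{gap}\text{ change by factors in }[e^{-4\eta},e^{4\eta}].\tag{2.2}
$$
Between $\pi_N^{\otimes d}$ and $\pi^{\otimes d}$ we may take $\eta=|\kappa|da^{N+1}/(1-a)\le C$.

### 2.3. Reduction to one coordinate

For a one-dimensional proposal, define its Hellinger *defect* by
$$
\operatorname{def}(\Psi)=\big\|\sqrt w-\sqrt{w\circ\Psi}\big\|_{L^2(\mathbb R^2)}.
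$$

**Lemma 2.2 (Tensorization).** *Let $d\ge2$, and let a coordinatewise proposal have factors $\Psi_1,\dots,\Psi_d$.*

*(i) Let $s,C_0>0$. Suppose that $\operatorname{eff}(\Psi_i)\le C_0\varepsilon^s$ for every $i$ and every $\varepsilon\ge\operatorname{def}(\Psi_i)$. Then $\operatorname{eff}\le C(\log d/d)^{s/2}$, with $C$ depending only on $s$ and $C_0$.*

*(ii) If the factors coincide and $\operatorname{def}(\Psi_1)^2\le1/d$, then $\operatorname{eff}\ge\operatorname{eff}(\Psi_1)/8$.*

*Proof.* Probability densities $u,v$ and numbers $u_1,v_1\ge0$ satisfy
$$
\tfrac12\Big(\int\sqrt{uv}\Big)^2\le\int u\wedge v\le\int\sqrt{uv},\qquad
(u_1\wedge v_1)\int u\wedge v\le\int(u_1u)\wedge(v_1v)\le u_1\wedge v_1 .
$$
Moreover, $\int\sqrt{w\,(w\circ\Psi_i)}=1-\operatorname{def}(\Psi_i)^2/2$. Hence $\operatorname{eff}\le\operatorname{eff}(\Psi_i)$ for each $i$, and $\operatorname{eff}\le2\exp(-\frac12\sum_i\operatorname{def}(\Psi_i)^2)$.

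For (i), take $\varepsilon^2=s\log d/d$. Use the first bound if some defect is at most $\varepsilon$, and the second otherwise. For (ii), use the lower inequalities and $(1-\frac1{2d})^{2(d-1)}\ge\frac14$. ∎

### 2.4. Nearly deterministic proposals

An arbitrary field can produce large jumps, so the jump size alone gives no obstruction. The next lemma uses predictability instead. Here $d=1$, and $(X,X')$ denotes the current and proposed positions in equilibrium.

**Lemma 2.3 (A slow observable).** *For every Borel map $\Gamma:\mathbb R\to\mathbb R$,*
$$
\operatorname{eff}(\Psi)\le C\,\mathbb E\big[1\wedge|X'-\Gamma(X)|^2\big].
$$

*Proof.* Let $J(x)\in\mathbb R^2$ be the pair $(x,\Gamma(x))$ sorted in increasing order. Sorting is $1$-Lipschitz, so
$$
|J(x)-J(x')|^2\le|x'-\Gamma(x)|^2+|x-\Gamma(x')|^2.\tag{2.3}
$$
Let $X_1,X_2\sim\pi$ be independent, and put $\Delta=J(X_1)-J(X_2)$. If $|\Delta|\le t$, then $X_2$ lies within $t$ of $X_1$ or of $\Gamma(X_1)$. This has probability at most $1/8$ for $t=1/(32\|\pi\|_\infty)$.

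Let $\omega$ be uniform on a circle of radius $r$ about the origin. Choose $r$, depending only on $t$, so that $\mathbb E\cos(\omega\cdot v)\le1/4$ whenever $|v|>t$. With an independent uniform phase $\theta$, the random function $\varphi=\cos(\omega\cdot J+\theta)$ satisfies
$$
\mathbb E\operatorname{Var}_\pi\varphi=\tfrac12\mathbb E[1-\cos(\omega\cdot\Delta)]\ge\tfrac12\cdot\tfrac78\cdot\tfrac34>\tfrac14 .
$$
Some realization therefore belongs to $\mathcal T$. It satisfies $|\varphi(x)-\varphi(x')|\le2\wedge r|J(x)-J(x')|$. Now use (2.3), the symmetry of $\nu$, and the fact that $\nu$ is dominated by the law of $(X,X')$. ∎

## 3. Obstructions for short proposals

This section bounds the efficiency in terms of the defect. The target is $\pi$, and $d=1$ except in the statement of Proposition 3.3. Since $\operatorname{eff}\le2$, we may assume that $\varepsilon$ and $\delta$ are small.

### 3.1. One step and Gaussian smoothing

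A single step ends with a Gaussian convolution, which erases the fine scales of the target.

**Proposition 3.1 (One-step obstruction).** *If $L=1$ and $\operatorname{def}(\Psi)\le\varepsilon$, then $\operatorname{eff}(\Psi)\le C\varepsilon^{2/\alpha-\delta}$.*

*Proof.* Choose a Schwartz function $\chi$ whose Fourier transform $\int e^{-i\omega t}\chi(t)\,dt$ is compactly supported in $(1/b,b)$ and equals one at $\omega=1$. Put $\chi_n(t)=\xi_n\chi(\xi_nt)$. All moments of $\chi$ vanish, so $U*\chi_n(x)=\frac\kappa2a^ne^{i\xi_nx}$. For $|x|\le1$,
$$
\pi(x-t)-\pi(x)=-\pi(x)[U(x-t)-U(x)]+O(|t|^{2\alpha}+t^4).
$$
Thus $\pi*\chi_n(x)=-\frac\kappa2a^n\pi(x)e^{i\xi_nx}+O(a^{2n})$ on $[-1,1]$. It follows that $\|\pi*\chi_n\|_1\ge ca^n$ for large $n$.

By (2.1), $X'=\frac12F(X)+hp$. Its density is $\mu*\gamma_h$, where $\mu$ is a probability measure and $\gamma_h$ is the $N(0,h^2)$ density. This density is a marginal of $w\circ\Psi$, so $\|\pi-\mu*\gamma_h\|_1\le2\varepsilon$. For every $j$, the function $\chi$ is the $j$th derivative of a Schwartz function, which gives $\|\gamma_h*\chi_n\|_1\le C_j(h\xi_n)^{-j}$. Therefore
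$$
ca^n\le C\varepsilon+C_j(h\xi_n)^{-j}.
$$
Take the largest $n$ with $ca^n\ge2C\varepsilon$. Then $\xi_n\asymp\varepsilon^{-1/\alpha}$, and $h\le C_j'\varepsilon^{1/\alpha-1/j}$. Lemma 2.3 with $\Gamma=F/2$ gives $\operatorname{eff}\le Ch^2$. Choose $j\ge2/\delta$. ∎

### 3.2. Two steps and conditional symmetry

With two steps the proposed position can be rough, and the preceding argument fails. The proposal is now a reflection whose centre is computed from a noisy observation of the position. We show that roughness forces this centre to be almost constant as the noise varies.

**Theorem 3.2 (Two-step obstruction).** *If $L=2$ and $\operatorname{def}(\Psi)\le\varepsilon$, then $\operatorname{eff}(\Psi)\le C\varepsilon^{2-\delta}$.*

*Proof.* Put
$$
\lambda=\log(1/\varepsilon),\qquad \beta=\frac{\delta}{4+4/\alpha},\qquad \ell=\varepsilon^\beta,
$$
and fix an integer $k\ge2$ with $\beta(k+1)\ge2$. For small $\varepsilon$, every fixed multiple of a power of $\lambda$ is at most $1/\ell$.

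*Step 1: the conditional formulation.* Set $y=x_1/h$, $g=F/(2h)$ and $f(y)=F(hy)$. In the coordinates $(x,y)$,
$$
\Psi(x,y)=(f(y)-x,\,y),\qquad w(x,y)=\pi(x)\gamma(y-g(x)),
$$
where $\gamma$ is the standard normal density. Thus $Y=g(X)+P$, where the momentum $P$ is independent of $X$.

Let $\rho$ be the density of $Y$, let $\mu_y=w(\cdot,y)/\rho(y)$, and define
$$
m(y)=\int x\,\mu_y(x)\,dx,\qquad e(y)=\Big\|\sqrt{\mu_y}-\sqrt{\mu_y(f(y)-\cdot)}\Big\|_2 .
$$
Then $\mathbb Ee(Y)^2\le\varepsilon^2$. The function $m$ is smooth, and $m'(y)=-\operatorname{Cov}(X,P\mid Y=y)$. In particular, $\mathbb E\,m'(Y)^4\le C$.

Let $\operatorname{sd}(y)$ be the standard deviation of $\mu_y$. Integrating $x-f(y)/2$ against the difference between $\mu_y$ and its reflection, and using Cauchy–Schwarz, gives $|f-2m|\le e\,(2\operatorname{sd}+|f-2m|)$. Hence
$$
|f(y)-2m(y)|\le4e(y)\operatorname{sd}(y)\qquad\text{if }e(y)\le\tfrac12.\tag{3.1}
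$$

*Step 2: regular observations.* Call $y$ *regular* if $\mathbb E[e^{|X|+|P|}\mid Y=y]\le\varepsilon^{-10}$. By Markov's inequality, $Y$ is irregular with probability at most $C\varepsilon^{10}$.

Fix a regular $y$, and write $p(x)=y-g(x)$. For $0\le s\le\ell$, put
$$
v_s(x)=\frac{w(x,y+s)}{\rho(y)}=\mu_y(x)e^{-sp(x)-s^2/2},\qquad H_s(x)=U(x)+\tfrac12(p(x)+s)^2 .
$$
Under $\mu_y$, the excess of $|x|+|p|$ over $10\lambda$ has exponential moment at most $2$. Since $\ell\lambda\to0$, this fact and Jensen's inequality give
$$
\tfrac12\le\int v_s=\frac{\rho(y+s)}{\rho(y)}\le2,\qquad \int(1+|x|+|p|)^jv_s\le C_j\lambda^j.\tag{3.2}
$$
Define
$$
\bar e(y)^2=\varepsilon^2+\frac1\ell\int_0^\ell e(y+s)^2\,ds .
$$
The first bound in (3.2) gives $\mathbb E[\bar e(Y)^2;\,Y\text{ regular}]\le3\varepsilon^2$. Steps 3 and 4 prove that
$$
|m'(y)|\le C\ell^{-2-2/\alpha}\,\bar e(y)\qquad\text{for every regular }y.\tag{3.3}
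$$
Write $\tau=\bar e(y)/\ell$ and $\sigma=\ell|m'(y)|$. By (3.2), $|m'(y)|\le C\lambda^2$. So $\sigma\le1$, and (3.3) is immediate if $\tau\ge1$. Assume from now on that $\tau<1$ and $\sigma>0$.

*Step 3: two Fourier transforms are small.* Define
$$
A(\xi,s)=\int e^{i\xi x}v_s\,dx,\qquad B(\xi,s)=\int e^{i\xi x}H_sv_s\,dx .
$$
Let a star denote composition with $x\mapsto f(y+s)-x$. The function $v_s$ is a constant multiple of $e^{-H_s}$. At points where $v_s\ge v_s^*$, therefore,
$$
|H_sv_s-H_s^*v_s^*|\le|H_s|(v_s-v_s^*)+v_s^*\log\frac{v_s}{v_s^*}\le2(1+|H_s|)\sqrt{v_s}\,\big|\sqrt{v_s}-\sqrt{v_s^*}\big| .
$$
The starred version holds at the remaining points. By Cauchy–Schwarz and (3.2), both $\|v_s-v_s^*\|_1$ and $\|H_sv_s-H_s^*v_s^*\|_1$ are at most $C\lambda^2e(y+s)$. Hence, for $\Theta\in\{A,B\}$ and every real $\xi$,
$$
\Big|\Theta(\xi,s)-e^{i\xi f(y+s)}\overline{\Theta(\xi,s)}\Big|\le C\lambda^2e(y+s).\tag{3.4}
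$$

By (3.2), the $j$th $s$-derivatives of $A(\xi,s)$, $B(\xi,s)$ and $m(y+s)$ are at most $C_j\lambda^{j+2}$, uniformly in $\xi$. Put $s=\ell t$, and recall that $\ell^{k+1}\le\varepsilon^2$. On $0\le t\le1$, the functions $\Theta(\xi,\ell t)$ and $2m(y+\ell t)$ are then within $\varepsilon$ of their degree-$k$ Taylor polynomials at zero. Call these polynomials $Q(t)$ and $q(t)$. Note that $|q'(0)|=2\sigma$.

Let $K$ and $\theta$ be the constants of Lemma A.1. The set of $t\in[0,1]$ with $e(y+\ell t)\le\bar e(y)/\sqrt\theta$ has measure at least $1-\theta$. On this set $e(y+\ell t)\le1/2$, because $\bar e(y)<\ell$. There, (3.1), (3.2) and (3.4) give
$$
|f(y+\ell t)-q(t)|\le\tau,\qquad\big|Q(t)-e^{i\xi f(y+\ell t)}\overline{Q(t)}\big|\le\tau .
$$
Lemma A.1 therefore applies, with polynomial phase $\xi q$, whenever
$$
K/\sigma\le|\xi|\le1/\tau.\tag{3.5}
$$
It gives $\sup_{[0,1]}|Q|\le K\tau$, so every coefficient of $Q$ is $O(\tau)$. In the range (3.5) we obtain
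$$
|A(\xi,0)|+|B(\xi,0)|+\ell^2|\partial_s^2A(\xi,0)|\le C\tau.\tag{3.6}
$$

*Step 4: recovering one Weierstrass mode.* The identity $\partial_s^2v_s|_{s=0}=(p^2-1)\mu_y$ removes the kinetic energy from $B$:
$$
\int e^{i\xi x}U\mu_y\,dx=B(\xi,0)-\tfrac12\big[\partial_s^2A(\xi,0)+A(\xi,0)\big].
$$
The baseline can be removed as well, because $\int e^{i\xi x}x^2\mu_y\,dx=-\partial_\xi^2A(\xi,0)$. Suppose that $[\xi,\xi+\ell]$ lies in the range (3.5). By (3.2), the function $t\mapsto A(\xi+\ell t,0)$ is within $\varepsilon$ of its degree-$k$ Taylor polynomial on $[0,1]$. By (3.6), that polynomial is $O(\tau)$, so $|\partial_\xi^2A(\xi,0)|\le C\tau/\ell^2$. Since $\kappa\neq0$, such a frequency satisfies
$$
\Big|\int e^{i\xi x}W\mu_y\,dx\Big|\le C\tau/\ell^2.\tag{3.7}
$$

Let $n\ge0$ be minimal with $(1-1/b)\xi_n\ge K/\sigma$. Then $\sigma^\alpha\le Ca^n$. If $\xi_n>1/(2\tau)$, then $a^n\le C\tau^\alpha$. Otherwise (3.7) holds at $\xi_n$, and
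$$
\int e^{i\xi_nx}W\mu_y\,dx=\frac12\sum_{j\ge0}a^j\big[A(\xi_n+\xi_j,0)+A(\xi_n-\xi_j,0)\big].
$$
The zero frequency contributes exactly $a^n/2$. Every other frequency has modulus at least $(1-1/b)\xi_n$. By (3.6), the other terms with $\xi_j\le1/(2\tau)$ sum to $O(\tau)$. The terms with $\xi_j>1/(2\tau)$ sum to $O(\tau^\alpha)$, because $|A(\cdot,0)|\le1$.

In both cases, $\sigma^\alpha\le Ca^n\le C\tau^\alpha/\ell^2$. This proves (3.3).

*Step 5: the proposal is predictable.* Use (3.3) at regular observations and the fourth-moment bound at the others. This gives
$$
\mathbb E\,m'(Y)^2\le C\ell^{-4-4/\alpha}\varepsilon^2+C\varepsilon^5\le C\varepsilon^{2-\delta}.
$$
Given $X$, the variable $Y$ is normal with variance one. The Gaussian Poincaré inequality therefore gives $\mathbb E\operatorname{Var}(m(Y)\mid X)\le C\varepsilon^{2-\delta}$. By (3.1) and (3.2), we also have $\mathbb E[1\wedge|f(Y)-2m(Y)|^2]\le C\lambda^2\varepsilon^2$.

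Since $X'=f(Y)-X$, Lemma 2.3 with $\Gamma(x)=2\mathbb E[m(Y)\mid X=x]-x$ completes the proof. ∎

### 3.3. Fixed finite-scale fields

The split Jackson and additive fields of [5] are
$$
x+\kappa\frac{W_N(qx)-W_N(x)}{(q-1)x},\qquad x+\kappa\frac{W_N(x+r)-W_N(x)}{r}.
$$
For fixed $q>1$ and $r\ne0$, they are bounded on compact subsets of $\mathbb R\setminus\{0\}$, uniformly in $N$. This property alone limits their efficiency on short trajectories, for matched and mismatched ratios alike.

**Proposition 3.3 (Bounded fields on short trajectories).** *There is a compact set $I_*\subset\mathbb R\setminus\{0\}$ with the following property. For each $B>0$ there are $T_0,C_B>0$ such that, if $|G_i|\le B$ on $I_*$ for every $i$ and $Lh\le T_0$, then*
$$
\operatorname{eff}\le C_B(\log d/d)^{1/\alpha}
$$
*for the target $\pi_N^{\otimes d}$, whenever $d\ge2$ and $da^N\le1$.*

*Proof.* Constants in this proof may depend on $B$. Fix a Lipschitz $\varphi_0\in\mathcal T$ with compact support away from zero; an approximation of the sign function will do. Let $I_*$ be a compact neighbourhood of $I_0=[1,2]\cup\operatorname{supp}\varphi_0$ that avoids zero.

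Consider one coordinate, and put $T=Lh$. For small $T$, a trajectory with $x\in I_0$ and $|p|\le c/T$ stays in $I_*$, by induction over the steps. It satisfies
$$
|x'-x-Tp|\le BT^2/2,\qquad|p'+p|\le BT.
$$
The symmetry of $\nu$ and the Gaussian tail of $p$ then give $\operatorname{eff}(\Psi)\le\mathcal E(\varphi_0)\le CT^2$.

On $[1,2]\times[-1,1]$, the same estimates give
$$
H\circ\Psi-H=\kappa[W(x+Tp)-W(x)]+O(T+T^{2\alpha}).
$$
Choose $n$ with $1\le\xi_nT<b$, and choose $\chi\in C_c^\infty(1,2)$ with integral one. Integration by parts in each nonresonant term yields
$$
\int\chi(x)e^{-i\xi_nx}[W(x+Tp)-W(x)]\,dx=\frac{a^n}{2}\big(e^{i\xi_nTp}-1\big)+O(T).
$$
Integrate the modulus over $|p|\le1$. Since $a^n\asymp T^\alpha$ and $\alpha<1$, the energy error has $L^1$ norm at least $cT^\alpha$ on this rectangle when $T_0$ is small.

Hence $\operatorname{def}(\Psi)\ge cT^\alpha$, and $\operatorname{eff}(\Psi)\le C\operatorname{def}(\Psi)^{2/\alpha}$. Apply Lemma 2.2(i) and (2.2). ∎

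## 4. Resolution-stable fields attaining the bounds

This section constructs the matching proposals. The two- and three-step fields send the intermediate positions far from the bulk of the target. This is allowed because only the endpoint enters the Metropolis test, as in [5, Section 4.1].

Fix an interval $I_1=[-k_0,k_0]$ with $k_0\in\mathbb N$ and $\pi(I_1^c)\le1/32$. Every $\varphi\in\mathcal T$ satisfies
$$
\int_{I_1}\int_{I_1}[\varphi(x)-\varphi(x')]^2\,\pi(dx)\,\pi(dx')\ge\tfrac14.\tag{4.1}
$$

### 4.1. One and two steps

The first example is the autoregressive proposal of [4]. The second imitates a partially updating sampler [10].

**Proposition 4.1 (Matching examples).** *Let $0<\varepsilon\le1$. There is a one-step proposal with $\operatorname{def}\le\varepsilon$ and $\operatorname{eff}\ge c\varepsilon^{2/\alpha}$. For every $h>0$, there is a two-step proposal with $\operatorname{def}\le\varepsilon$ and $\operatorname{eff}\ge c\varepsilon^2$.*

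*Proof.* For one step, take $h<1$ and $F(x)=2\sqrt{1-h^2}\,x$. This proposal is reversible for $N(0,1)$, with gap $1-\sqrt{1-h^2}\ge h^2/2$. Since $W$ is bounded, (2.2) gives $\operatorname{eff}\ge ch^2$. The energy error is $\kappa[W(x')-W(x)]$, so $\operatorname{def}^2\le Ch^{2\alpha}$. Choose $h=c\varepsilon^{1/\alpha}$.

For two steps, put $\theta=\varepsilon^2/2$ and $s(p)=(2k_0p/\theta)\mathbf 1_{\{|p|\le\theta\}}$. For large $R$, set
$$
F=2R\ \text{ on }[-R/2,R/2],\qquad F(R+hp)=s(p)\ \text{ for }|hp|<R/2,
$$
and set $F=0$ elsewhere. By (2.1), $\Psi(x,p)=(s(p)-x,p)$ whenever $|x|\le R/2-2k_0$ and $|hp|<R/2$.

When $|p|>\theta$, this is the reflection $x\mapsto-x$, which preserves $w$ because $U$ is even. Since $\mathbb P(|p|\le\theta)<\theta$, we get $\operatorname{def}^2\le2\theta$ for large $R$. The momenta $|p|\le\theta$ contribute a density of at least $c\theta$ to $\nu$ on $I_1\times I_1$. Now apply (4.1). ∎

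### 4.2. Three steps and the exchange of cells

The third step changes the problem. The first kick records the position cell in a large displacement. The field at the displaced point can then read both the position cell and the momentum cell.

In this subsection $d$ and $h$ are arbitrary. Let $I$ be an open cube centred at zero. Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be finite sets, each giving pairwise disjoint translates of $I$. The *cell* $(u,v)\in\mathcal X\times\mathcal Y$ is the set $\{x\in u+I,\ hp\in v+I\}$.

**Lemma 4.2 (Realizing an involution of cells).** *For every involution $(u,v)\mapsto(u',v')$ of $\mathcal X\times\mathcal Y$, there is a piecewise affine field whose three-step proposal satisfies*
$$
x=u+s,\quad hp=v+t\qquad\Longrightarrow\qquad x'=u'-t,\quad hp'=v'-s\qquad(s,t\in I).
$$

*Proof.* Choose vectors $R_u$ so that all the cubes $u+I$ and $R_u+v+I$ are pairwise disjoint. Define
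$$
F=2R_u\ \text{ on }u+I,\qquad F=R_{u'}+v'+u\ \text{ on }R_u+v+I,
$$
and set $F=0$ elsewhere. By (2.1), $x_1=R_u+v+t$ and $x_2=R_{u'}+v'-s$. The involution property gives $F(x_2)=R_u+v+u'$. Hence $x_3=u'-t$ and $hp'=x_2-R_{u'}=v'-s$. ∎

The offsets $s$ and $t$ are exchanged. Given the two cells, $x$ and $x'$ are therefore independent and uniform on their cubes.

We next choose the involution to imitate a random move between larger sets. Let $\Omega$ be the product of a position cube and a momentum cube. Partition it into congruent *blocks* $S=A\times B$, where $A$ and $hB$ are grid cubes of the same side. Null sets are ignored.

**Lemma 4.3 (Imitating a symmetric block proposal).** *Let $(m_{SS'})$ be a symmetric nonnegative matrix with row sums at most one, and let $0<\eta<1$. There is a piecewise affine field whose three-step proposal preserves $\Omega$ and sends each point of a block $S$ either into $S$ or into a block $S'$ with $m_{SS'}>0$. It satisfies*
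$$
\int_{S\cap\Psi^{-1}S'}[\varphi(x)-\psi(x')]^2\,dz\ \ge\ (1-\eta)\frac{m_{SS'}}{|S|}\int_S\int_{S'}[\varphi(x)-\psi(\tilde x)]^2\,d\tilde z\,dz\tag{4.2}
$$
*for all blocks $S,S'$ and all square-integrable $\varphi,\psi$, where $\tilde z=(\tilde x,\tilde p)$.*

*Proof.* Divide every position cube and every momentum cube into $n$ congruent subcubes, with $n$ a large $d$th power. Label the subcubes of each position cube by $\mathbb Z/n\mathbb Z$.

For each unordered pair $\{S,S'\}$ with $m_{SS'}>0$, put $r=\lfloor nm_{SS'}\rfloor$. Choose $t_1,\dots,t_r\in\mathbb Z/n\mathbb Z$ with
$$
\Big|\frac1r\sum_j\chi(t_j)\Big|\le\frac\eta2\qquad\text{for every nontrivial character }\chi.
$$
This is possible for large $n$, as for random Cayley graphs [1]. Indeed, by Hoeffding's inequality, independent uniform choices fail with probability at most $4ne^{-c\eta^2r}$.

In $S$, reserve $r$ momentum subcubes for $S'$, and number them $1,\dots,r$. The row-sum condition allows these reservations to be disjoint. Pair the cell of $S$ that has position label $i$ and the $j$th subcube reserved for $S'$ with the cell of $S'$ that has position label $t_j-i$ and the $j$th subcube reserved for $S$. Fix all other cells. This defines an involution, also when $S=S'$, and Lemma 4.2 realizes it.

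Let $z$ be uniform on the cells of $S$ reserved for $S'$. These have total volume $r|S|/n$. Then $x$ and $x'$ are uniform on their position cubes, and they are independent given $(i,j)$. Expanding the subcube averages in characters gives
$$
|\operatorname{Cov}(\varphi(x),\psi(x'))|\le\tfrac\eta2\sqrt{\operatorname{Var}\varphi(x)\operatorname{Var}\psi(x')}.
$$
Thus $\mathbb E[\varphi(x)-\psi(x')]^2$ is at least $1-\eta/2$ times its value for independent points. Finally, $r/n\ge(1-\eta/2)m_{SS'}$ for large $n$. ∎

### 4.3. Energy shells and dimension-free sampling

We now take $d=1$ and exchange blocks of nearly equal energy. The next lemma covers two settings:

- the target $\pi$, with $D_0=I_1$ and $D\supset D_0$ any interval with integer endpoints;
- a target $\pi\propto e^{-U}$ on a compact interval $D=D_0$, with $U$ any continuous function.

**Lemma 4.4 (Exchange within energy shells).** *There is $c_0>0$, depending only on the restriction of $\pi$ to $D_0$, with the following property. For every $h>0$ and $0<\eta\le1/2$, and for arbitrarily large $R$, there is a three-step proposal that preserves $\Omega=D\times[-R,R]$, has $|H\circ\Psi-H|\le2\eta$ on $\Omega$, and satisfies*
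$$
\int_\Omega[\varphi(x)-\psi(x')]^2\min(w,w\circ\Psi)\,dz\ge c_0\int_{D_0}\int_{D_0}[\varphi(x)-\psi(\tilde x)]^2\,\pi(dx)\,\pi(d\tilde x).\tag{4.3}
$$

*Proof.* Constants in this proof depend only on $\pi|_{D_0}$. Put $E_0=\max_{D_0}U$. Take $R^2/2\ge\operatorname{osc}_{D_0}U+3$, with $hR$ a multiple of $|D|$. Use blocks compatible with $D_0$ on which $H$ oscillates by at most $\eta/4$.

Let $\Sigma_j$ be the union of the blocks over $D_0$ whose centres satisfy $j\eta\le H-E_0<(j+1)\eta$. For $S,S'\subset\Sigma_j$ put $m_{SS'}=|S|/|\Sigma_j|$, and let all other entries vanish. Apply Lemma 4.3. The energy bound follows at once.

Suppose that $1\le j\eta\le2$. Over $D_0$,
$$
\{(j+\tfrac14)\eta\le H-E_0<(j+\tfrac34)\eta\}\subset\Sigma_j\subset\{(j-\tfrac14)\eta\le H-E_0\le(j+\tfrac54)\eta\}.
$$
On these sets $1\le|p|\le C$ and $w\ge c$. The section of $\Sigma_j$ above each $x\in D_0$ therefore has length between $c\eta$ and $C\eta$.

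Sum (4.2) over the blocks of $\Sigma_j$. This shows that $\Sigma_j$ contributes at least $c\eta$ times the double integral in (4.3). There are at least $1/(2\eta)$ such values of $j$. ∎

*Proof of Theorem 2.1.* By (2.2), we may take $N=\infty$. The upper bounds for $L=1,2$ follow from Proposition 3.1, Theorem 3.2 and Lemma 2.2(i). The matching lower bounds follow from Proposition 4.1 with $\varepsilon=d^{-1/2}$ and Lemma 2.2(ii).

For $L=3$, the proposal of Lemma 4.4 satisfies
$$
\operatorname{def}^2\le(e^\eta-1)^2+2\int_{\Omega^c}w .
$$
This is at most $1/d$ when $\eta$ is small and $D$ and $R$ are large. By (4.1) and (4.3), the efficiency of this proposal is at least $c_0/8$. Lemma 2.2(ii) gives $\Lambda_3\ge c_0/64$. The bound $\Lambda_3\le2$ holds for every sampler. ∎

The fields in Theorem 2.1 may also be taken smooth. Each has finitely many affine pieces, and each $x_j$ in (2.1) has an absolutely continuous law. Smoothing near the breakpoints therefore changes $\Psi$ on a set of arbitrarily small probability. The defect and the efficiency then change by arbitrarily little.

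On a bounded domain, the same construction controls all observables.

**Theorem 4.5 (A dimension-free spectral gap).** *Let $U$ be continuous on a compact interval $D$, and let $\pi\propto e^{-U}\mathbf 1_D$. There is $c>0$, depending only on $\pi$, with the following property. For every $d\ge1$, $h>0$ and $0<\eta_0\le1/2$, some coordinatewise three-step sampler for $\pi^{\otimes d}$ has spectral gap at least $c$. Its acceptance probability is at least $1-\eta_0$ from almost every starting point.*

*Proof.* Use Lemma 4.4 in each coordinate. Choose $\eta$ and $R$ so that $\varrho=e^{-2\eta}\mathbb P(|p|\le R)$ satisfies $\varrho^d\ge1-\eta_0$. The acceptance bound follows.

Let $\nu_1$ be the one-dimensional accepted flow restricted to $\Omega$. Its marginal $\tilde\pi$ satisfies $\varrho\pi\le\tilde\pi\le\pi$. After normalization, $\nu_1$ defines a reversible Markov operator whose invariant law $\hat\pi$ satisfies $\pi\ge\varrho\hat\pi$.

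Apply (4.3) with $\psi=\pm\varphi$. It shows that this operator has norm at most $1-c_0\varrho^2\le1-c_0/4$ on centred functions. Its tensor powers obey the same bound.

A minimum of products dominates the product of the minima, so the $d$-dimensional accepted flow dominates $\nu_1^{\otimes d}$. Hence
$$
\mathcal E(\varphi)\ge\frac{c_0}{4}\inf_{t\in\mathbb R}\int(\varphi-t)^2\,d\tilde\pi^{\otimes d}\ge\frac{c_0}{4}\varrho^d\operatorname{Var}\varphi\ge\frac{c_0}{8}\operatorname{Var}\varphi .\qquad∎
$$

For a Weierstrass potential with a continuous baseline on $D$, (2.2) shows that this single field has a gap bounded below uniformly in $d$ and in all $N$ with $da^N\le1$.

### 4.4. Optimality among all symmetric proposals

We finally show that on a cube, longer trajectories and other integrators cannot improve the best three-step gap.

Let $U$ be any continuous function on a closed cube $D\subset\mathbb R^d$, with $U=+\infty$ outside, and let $\pi\propto e^{-U}$. A *symmetric proposal* is a symmetric measure $M(dz,dz')$ on pairs of phase-space points, with Lebesgue marginals. Its Metropolized position chain has accepted flow given by the position marginal of $\min(w(z),w(z'))\,M$. This class contains every reversible volume-preserving integrator of any length, as well as every state-independent mixture of such integrators.

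**Theorem 4.6 (Three steps attain the optimal gap).** *For every $h>0$,*
$$
\sup_{G}\operatorname{gap}(\text{three steps of size }h\text{ with field }G)=\sup_M\operatorname{gap}(M).
$$
*Here $G$ ranges over all Borel fields, not necessarily coordinatewise. The common value depends only on the distribution of $U$ under Lebesgue measure on $D$.*

*Proof.* One inequality is immediate. For the other, let $g_0=\operatorname{gap}(M)>0$ and $0<\eta<\min(1,g_0)$.

First truncate the momenta. If $|p|_\infty>R$ or $|p'|_\infty>R$, then
$$
\min(w(z),w(z'))\le Ce^{-R^2/4}\min\big(\sqrt{w(z)},\sqrt{w(z')}\big),
$$
where $C$ depends on the target. The marginals of $M$ are Lebesgue, and $\pi$ is bounded below on $D$. Deleting these pairs therefore lowers the Dirichlet form by at most $Ce^{-R^2/4}\operatorname{Var}\varphi$.

Choose $R$ large, with $hR$ a multiple of the side of $D$. The truncated flow $\nu_R$ then has a form satisfying $\mathcal E_R\ge(g_0-\eta)\operatorname{Var}$.

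Partition $D\times[-R,R]^d$ into blocks on which $H$ oscillates by at most $\eta$, and whose position cubes satisfy $\pi(A)\le\eta$. Apply Lemma 4.3 with $m_{SS'}=M(S\times S')/|S|$.

Let $\bar\varphi_A$ and $V_A$ be the Lebesgue mean and variance of $\varphi$ on $A$, and let $\bar\varphi$ be the step function with values $\bar\varphi_A$. The average of $[\varphi(x)-\varphi(\tilde x)]^2$ over $A\times A'$ is $(\bar\varphi_A-\bar\varphi_{A'})^2+V_A+V_{A'}$. So (4.2) gives
$$
\mathcal E(\varphi)\ge(1-\eta)e^{-\eta}\Big[\mathcal E_R(\bar\varphi)+\sum_AV_A\,\nu_R(A\times D)\Big].
$$
Testing with an indicator gives
$$
\nu_R(A\times D)\ge\mathcal E_R(\mathbf 1_A)\ge(g_0-\eta)(1-\eta)\pi(A).
$$
Also, $\operatorname{Var}\varphi\le e^\eta[\operatorname{Var}\bar\varphi+\sum_A\pi(A)V_A]$. The three-step gap is therefore at least $(1-\eta)^2e^{-2\eta}(g_0-\eta)$. Let $\eta\to0$.

For the last assertion, let two continuous potentials have the same distribution. Their level bands of width $\eta$ have equal volumes. Matching these bands gives a volume-preserving bijection of $D$, modulo null sets, that carries one potential to within $\eta$ of the other. Transport $M$ by this bijection, apply the comparison (2.2), and let $\eta\to0$. ∎

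In particular, a Weierstrass potential on an interval has the same optimal three-step gap as its monotone rearrangement.

### 4.5. Interpretation and limitations

The obstructions in Theorem 2.1 allow discontinuous, unbounded and resolution-dependent fields at no computational charge. They therefore cover every coordinatewise quotient, smoothing or learned surrogate with one or two steps.

The three-step fields are lookup tables built from the target. Their size and their number of pieces grow with the required accuracy, so they are not proposed as practical algorithms. They show that a lower bound for three-step proposals that grows with the dimension must restrict the field, as Proposition 3.3 does.

Theorem 2.1 uses Gaussian momenta, a Gaussian baseline on the whole line, and the cosine profile. Its lower bounds on efficiency concern one-coordinate observables. Full spectral gaps are bounded below only on cubes, in Theorems 4.5 and 4.6. The two-step example uses the evenness of the target, although the two-step obstruction does not. We do not know whether fields that couple the coordinates can improve the two-step exponent. Proposition 3.3 makes no claim about long trajectories.

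## 5. Conclusion

Exactness for arbitrary measurable fields leaves a large design space. For coordinatewise fields on Gaussian–Weierstrass products, the best scaling in this space changes twice as steps are added. One step cannot improve the random-walk exponent $1/\alpha$. Two steps improve it to $1$, and no further. Three steps remove the dependence on dimension for one-coordinate observables.

The Jackson and additive fields remain limited by the random-walk exponent on short trajectories. Other resolution-independent fields improve on them by a factor of at least $d^{1/\alpha}$, up to logarithms. On a cube, three steps already approach the largest spectral gap that any symmetric phase-space proposal can provide.

## Appendix A. Polynomials with a rapidly rotating phase

A polynomial of bounded degree cannot follow a phase that rotates many times unless the polynomial is small. We use the van der Corput estimate in the form of [15, Proposition 2.1]. For a real polynomial $q(t)=\sum_{j\le k}q_jt^j$ and $u\in C^1[-1,1]$,
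$$
\Big|\int_0^1e^{iq}u\,dt\Big|\le C_k\Big(\sum_{j\ge1}|q_j|\Big)^{-1/k}\sup_{[-1,1]}\big(|u|+|u'|\big).\tag{A.1}
$$

**Lemma A.1.** *For every $k\ge1$ there are $K\ge1$ and $\theta\in(0,1)$ with the following property. Let $q$ be a real polynomial and $Q$ a complex polynomial, both of degree at most $k$, with $|q'(0)|\ge K$. Suppose that, on a subset of $[0,1]$ of measure at least $1-\theta$, a real function $\phi$ satisfies*
$$
|\phi-q|\le1,\qquad|Q-e^{i\phi}\overline Q|\le\tau .
$$
*Then $\sup_{[0,1]}|Q|\le K\tau$.*

*Proof.* By homogeneity, assume that $\sup_{[0,1]}|Q|=1$. Equivalence of norms on polynomials of degree at most $k$ gives $\int_0^1|Q|^2\ge c_k$ and bounds $Q^2$ in $C^1[-1,1]$.

On the given subset, multiply the second hypothesis by $Qe^{-iq}$. Since $\cos1>1/2$, we obtain $\operatorname{Re}(Q^2e^{-iq})\ge\frac12|Q|^2-\tau$. Elsewhere, $\operatorname{Re}(Q^2e^{-iq})\ge\frac12|Q|^2-\frac32$. Integrating and applying (A.1) gives
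$$
\frac{c_k}{2}-\tau-\frac{3\theta}{2}\le C_k'K^{-1/k}.
$$
Choose $\theta=c_k/12$, and choose $K\ge4/c_k$ so that the right side is at most $c_k/8$. Then $\tau\ge c_k/4\ge1/K$. ∎
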